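\documentclass[12pt]{article}
\usepackage{latexsym, amsfonts, amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\convp{\stackrel{P}{\rightarrow}}
\def\ex{{\rm E\,}}
\def\var{\mathop{\rm Var}\nolimits}

\begin{document}

\title{A Short Proof of Asymptotic Normality of a\\
Kernel Density Estimator for Current Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bias expansion and the asymptotic normality of the current status density estimator of Van Es and Graafland. Their estimator is a randomly weighted combination of two inversion estimators. We show that it is exactly a single kernel sum of centred status indicators. Two moments of one bounded random variable then yield their main theorem. The theorem for an unknown distribution of the observation times follows from a second exact identity.
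\end{abstract}

\section{Introduction}

In the univariate current status problem we have i.i.d. event times $X_1,\ldots,X_n$ with distribution function $F$ and density $f$, and, independently of these, i.i.d. observation times $T_1,\ldots,T_n$ with density $q$. Only the pairs $(T_i,\Delta_i)$, where $\Delta_i={\rm I}_{[X_i\leq T_i]}$, are recorded. From these pairs one wants to estimate $f$.

Groeneboom, Jongbloed and Witte (2010) study two likelihood based estimators of $f$. They reduce one of them to the derivative of a ratio of kernel estimators, which they treat by the Lindeberg--Feller theorem and the delta method. Van Es and Graafland (2017) instead use a link with uniform deconvolution. For this link see also Section 2.1 of Groeneboom and Jongbloed (2025). Following Van Es (2011), they combine a left and a right inversion estimator, with weights given by an arbitrary mean square consistent estimator of $F$. Their main theorem, Theorem 2.8, gives the limit distribution and the bias when $q$ is known. Their Theorem 3.1 deals with unknown $q$.

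The original argument expands the left and right estimator separately and bounds their covariance. It then expands all even moments of the summands and checks a Lyapunov condition twice, once for a combination of the two estimators and once for their difference. The proof in Van Es (2011), which covers uniform $q$, also has these two moment expansions and two limit theorems.

In this paper we undo the transformation of the data before taking any expectation. Every combination of the left and right estimator then becomes one kernel sum with responses $\Delta_i-a$, where $a$ is the weight. Its bias and variance are read off from the mean and variance of a Bernoulli variable, and the weight $a=F(x)$ is best because a mean minimizes quadratic loss. No covariance or higher moment is needed, and neither is a limit theorem for the difference.

Centring the responses is a familiar device in kernel regression, cf. H\"ardle (1990), and centred indicators occur in the asymptotic approximations in Section 4 of Groeneboom et al. (2010). Our point is that for the present estimator such a representation is exact. The Cauchy--Schwarz step by which we pass to an estimated weight is taken from Van Es (2011) and Van Es and Graafland (2017). No result of these papers is used in the proofs.

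Section \ref{results} contains the representation and the main theorem, and Section \ref{unknown} the result for unknown $q$. The theorems are proved in Section \ref{proofs}.

\section{Representation and results}\label{results}

\subsection{The left and right estimator}

The $X_i$ and $T_i$ take values in $[0,1]$, and $x\in(0,1)$ is fixed. The following two conditions are assumed throughout.

\medskip
\noindent{\bf Condition W.} The kernel $w$ is an even probability density of class $C^1(\mathbb R)$ that vanishes outside $[-1,1]$.

\medskip
\noindent{\bf Condition S.} Near $x$ the density $f$ is of class $C^2$ and the density $q$ is of class $C^3$, and $q(x)>0$.

\medskip
We recall the construction of Van Es and Graafland (2017). Put $V_i=T_i+1-\Delta_i$. Since $P(\Delta_i=1\,|\,T_i=y)=F(y)$, the density $g$ of $V_i$ is given by
\begin{equation}\label{g}
g(y)=F(y)q(y),\qquad g(y+1)=(1-F(y))q(y),\qquad 0<y<1.
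\end{equation}
Let $g_{nh}(y)=(nh)^{-1}\sum_{i=1}^n w((y-V_i)/h)$ and $\lambda=q'(x)/q(x)$. The left and right estimator, and their bias coefficients, are defined by
\begin{align}
f^-_{nh}(x)&=\frac{g_{nh}'(x)-\lambda g_{nh}(x)}{q(x)},&
f^+_{nh}(x)&=-\frac{g_{nh}'(x+1)-\lambda g_{nh}(x+1)}{q(x)},\label{leftright}\\
b^-(x)&=\frac{g'''(x)-\lambda g''(x)}{q(x)},&
b^+(x)&=-\frac{g'''(x+1)-\lambda g''(x+1)}{q(x)}.\label{bpm}
\end{align}
For real $a$ we write
$$
Z_n(a)=(1-a)f^-_{nh}(x)+af^+_{nh}(x),\qquad b(a)=(1-a)b^-(x)+ab^+(x).
$$
Thus $Z_n(a)$ is their estimator $f^t_{nh}(x)$ with $t=1-a$. Given an estimator $\hat F_n(x)$ of $F(x)$, their final estimator is
$$
f_{nh}(x)=Z_n(\hat F_n(x)).
$$
The weight $\hat F_n(x)$ may depend on the data in any way and need not lie in $[0,1]$.

\subsection{A single kernel sum}

Put $U_i=(x-T_i)/h$ and $K_h(u)=(w'(u)-h\lambda w(u))/q(x)$.

\begin{lem}\label{rep}
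If $h<\min(x,1-x)$ then, simultaneously for all real $a$,
\begin{equation}\label{single}
Z_n(a)=\frac{1}{nh^2}\sum_{i=1}^n(\Delta_i-a)K_h(U_i).
\end{equation}
\end{lem}

\noindent{\bf Proof}\\
For $h<y<1-h$, only observations with $\Delta_i=1$ contribute to $g_{nh}(y)$, and only those with $\Delta_i=0$ contribute to $g_{nh}(y+1)$. In both cases the contribution is $(nh)^{-1}w((y-T_i)/h)$. Since $(1-a)\Delta_i-a(1-\Delta_i)=\Delta_i-a$, we get
\begin{equation}\label{undo}
(1-a)g_{nh}(y)-ag_{nh}(y+1)=\frac{1}{nh}\sum_{i=1}^n(\Delta_i-a)\,w\Big(\frac{y-T_i}{h}\Big).
\end{equation}
Divide by $q(y)$ and differentiate at $y=x$.\hfill$\Box$

\subsection{Bias and asymptotic normality with $q$ known}

We first consider a fixed weight. Write $\kappa=\int u^2w(u)du$ and
$$
\sigma^2(a)=\frac{F(x)(1-F(x))+(F(x)-a)^2}{q(x)}\int w'(u)^2du .
$$
All limits are taken as $n\to\infty$, and $N(0,0)$ is the point mass at zero.

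\begin{thm}\label{fixed}
If $h\to0$ and $nh\to\infty$ then, for each real $a$,
\begin{equation}\label{meanvar}
\ex Z_n(a)=f(x)+\tfrac12\kappa h^2b(a)+o(h^2),\qquad nh^3\var Z_n(a)\to\sigma^2(a),
\end{equation}
and $\sqrt{nh^3}\,(Z_n(a)-\ex Z_n(a))\convd N(0,\sigma^2(a))$.
\end{thm}

The smallest limit variance is attained at $a=F(x)$ and equals
$$
\sigma^2=\frac{F(x)(1-F(x))}{q(x)}\int w'(u)^2du .
$$
The main theorem, Theorem 2.8 of Van Es and Graafland (2017), says that an estimated weight attains it too.

\begin{thm}\label{main}
Let $h=O(n^{-1/7})$ and $nh\to\infty$, and suppose that
\begin{equation}\label{mse}
\ex(\hat F_n(x)-F(x))^2\to0.
\end{equation}
\begin{itemize}
\item[(i)] We have $\sqrt{nh^3}\,(f_{nh}(x)-\ex f_{nh}(x))\convd N(0,\sigma^2)$.
\item[(ii)] If $\ex(\hat F_n(x)-F(x))^2=o(nh^7)$, then
$$
\ex f_{nh}(x)=f(x)+\tfrac12\kappa h^2\big((1-F(x))b^-(x)+F(x)b^+(x)\big)+o(h^2).
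$$
\item[(iii)] If $h=o(n^{-1/7})$, then $\sqrt{nh^3}\,(f_{nh}(x)-f(x))\convd N(0,\sigma^2)$. So $f_{nh}(x)$ is $t$-optimal: its limit law is centred, and no fixed weight gives a smaller limit variance.
\end{itemize}
\end{thm}

\begin{rem}{\rm
The original statement lists $nh^3\to\infty$. This does not follow from $h=O(n^{-1/7})$ and has to be read as an assumption. Our condition $nh\to\infty$ is weaker. We understand $t$-optimality in terms of the limit law. The variance of the estimator itself is discussed in Remark \ref{truevar}.}
\end{rem}

\section{The estimator with $q$ unknown}\label{unknown}

Let $q_{n\tilde h}(y)=(n\tilde h)^{-1}\sum_{i=1}^nw((y-T_i)/\tilde h)$. The estimator $f_{nh\tilde h}(x)$ is obtained from $f_{nh}(x)$ by using $q_{n\tilde h}(x)$ and $q'_{n\tilde h}(x)$ instead of $q(x)$ and $q'(x)$. It may be given any value when $q_{n\tilde h}(x)=0$. The next result is Theorem 3.1 of Van Es and Graafland (2017), again with $nh\to\infty$ in place of $nh^3\to\infty$.

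\begin{thm}\label{thmunknown}
Assume (\ref{mse}) and let $\tilde h=\tilde cn^{-1/7}$ with $\tilde c>0$.
\begin{itemize}
\item[(i)] If $h=cn^{-1/7}$ with $c>0$, then $n^{2/7}(f_{nh\tilde h}(x)-f(x))\convd N(\mu,c^{-3}\sigma^2)$, where
$$
\mu=\frac{\kappa}{2}\Big(c^2\,b(F(x))-\tilde c^{\,2}\,\frac{f(x)q''(x)}{q(x)}\Big).
$$
\item[(ii)] If $h=o(n^{-1/7})$ and $nh\to\infty$, then $\sqrt{nh^3}\,(f_{nh\tilde h}(x)-f(x))\convd N(0,\sigma^2)$.
\end{itemize}
\end{thm}

\begin{rem}{\rm
The right hand side of (\ref{undo}) equals $g_{nh}(y)-aq_{nh}(y)$. If we divide it by $q_{nh}(y)$ and differentiate, then $a$ disappears. Hence, for $\tilde h=h<\min(x,1-x)$ and $q_{nh}(x)>0$,
$$
f_{nhh}(x)=(g_{nh}/q_{nh})'(x),
$$
whatever the choice of $\hat F_n(x)$. This is the naive estimator (3.6) of Groeneboom et al. (2010), to which they reduce their maximum smoothed likelihood estimator. The identity explains the agreement of limit distributions observed in Remark 3.2 of Van Es and Graafland (2017).}
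\end{rem}

\section{Proofs}\label{proofs}

We use the central limit theorem for bounded summands. Let $S_n$ be a sum of independent centred variables, each bounded in absolute value by a constant $\delta_n$. If $\delta_n\to0$ and $\var S_n\to s^2$, then $S_n\convd N(0,s^2)$. For $s>0$ this is a case of Lindeberg's theorem, Theorem 27.2 in Billingsley (1995), and for $s=0$ it follows from Chebyshev's inequality.

Below, $n$ is so large that Lemma \ref{rep} applies and that $[x-h,x+h]$ lies in the neighbourhood of Condition S.

\subsection{Proof of Theorem \ref{fixed}}

Given $T_1=y$, the variable $\Delta_1$ has mean $F(y)$ and variance $F(y)(1-F(y))$. Substituting $y=x-hu$ we therefore have
$$
\ex\big[(\Delta_1-a)^jK_h(U_1)^j\big]=h\int_{-1}^1K_h(u)^jm_j(x-hu)du,\qquad j=1,2,
$$
with $m_1=(F-a)q$ and $m_2=\big(F(1-F)+(F-a)^2\big)q$.

Take $j=1$ and integrate the term containing $w'$ by parts, using $w(\pm1)=0$. By (\ref{single}),
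$$
\ex Z_n(a)=\int_{-1}^1w(u)\psi(x-hu)du,\qquad\mbox{where}\quad\psi(y)=\frac{m_1'(y)-\lambda m_1(y)}{q(x)}.
$$
The function $\psi$ is of class $C^2$ near $x$, and $\psi(x)=f(x)$ because $q'(x)=\lambda q(x)$. By (\ref{g}) we have $m_1(y)=(1-a)g(y)-ag(y+1)$, so $\psi''(x)=b(a)$ by (\ref{bpm}). Taylor's formula and the symmetry of $w$ give the first part of (\ref{meanvar}).

Now take $j=2$. Since $K_h\to w'/q(x)$ uniformly and $m_2$ is continuous at $x$,
$$
nh^3\var Z_n(a)=\int_{-1}^1K_h(u)^2m_2(x-hu)du-h^3(\ex Z_n(a))^2\to\sigma^2(a).
$$
Finally, by (\ref{single}), $\sqrt{nh^3}\,(Z_n(a)-\ex Z_n(a))$ is a sum of independent centred variables bounded by a constant times $(nh)^{-1/2}$. So the central limit theorem applies.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

Write $p=F(x)$, $\hat p=\hat F_n(x)$ and $\|Y\|_r=(\ex|Y|^r)^{1/r}$. As $Z_n$ is affine,
$$
f_{nh}(x)=Z_n(p)+R_n,\qquad R_n=(\hat p-p)(Z_n(1)-Z_n(0)).
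$$
Since $nh^7$ is bounded, (\ref{meanvar}) gives $\|Z_n(a)-f(x)\|_2=O((nh^3)^{-1/2})$ for $a=0$ and $a=1$. By the triangle and Cauchy--Schwarz inequalities there is a constant $C$ such that
\begin{equation}\label{rest}
\ex|R_n|\leq C\,\frac{\|\hat p-p\|_2}{\sqrt{nh^3}}.
\end{equation}
We combine this bound with Theorem \ref{fixed} for $a=p$. Under (\ref{mse}) it shows that $\sqrt{nh^3}R_n$ tends to zero in $L^1$, which proves (i). Under the condition of (ii) it gives $\ex R_n=o(h^2)$, which proves (ii). If $h=o(n^{-1/7})$ then also $\sqrt{nh^3}\,(\ex Z_n(p)-f(x))=O(\sqrt{nh^7})\to0$. Together with $\sigma^2=\min_a\sigma^2(a)$ this proves (iii).\hfill$\Box$

\begin{rem}\label{truevar}{\rm
In discussing $t$-optimality, the original proof also asserts that $\var f_{nh}(x)\sim\var Z_n(p)$. This needs more than (\ref{mse}). Let $q\equiv1$, let $J$ be an interval of positive length on which $w'\geq\epsilon>0$, and let $A_n$ be the event that all $U_i$ lie in $J$. Its probability is $\pi_n=(h|J|)^n$. Take any estimator satisfying (\ref{mse}) and change its value on $A_n$ to $(n\pi_n)^{-1/2}$. This adds at most $1/n+\pi_n$ to its mean squared error, so (\ref{mse}) still holds. But $|Z_n(1)-Z_n(0)|\geq\epsilon h^{-2}$ on $A_n$, so that $nh^3\ex R_n^2\geq(1+o(1))\epsilon^2/h$. By (\ref{meanvar}) and (\ref{rest}) it follows that $nh^3\var f_{nh}(x)\to\infty$.

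We do have $nh^3\var f_{nh}(x)\to\sigma^2$ if $\|\hat p-p\|_4\to0$, which follows from (\ref{mse}) when $\hat p$ is truncated to $[0,1]$. Indeed, a sum $S_n$ as at the start of this section satisfies $\ex S_n^4\leq3(\var S_n)^2+\delta_n^2\var S_n$. Hence $\|Z_n(a)-f(x)\|_4=O((nh^3)^{-1/2})$ for $a=0,1$, and Cauchy--Schwarz gives $\sqrt{nh^3}\,\|R_n\|_2\to0$. In case (iii) we then also have $nh^3\ex(f_{nh}(x)-f(x))^2\to\sigma^2$.}
\end{rem}

\subsection{Proof of Theorem \ref{thmunknown}}

Write $\hat q=q_{n\tilde h}$. For $k=0,1$, substitution, integration by parts and Taylor's formula give
\begin{align*}
\ex\hat q^{(k)}(x)&=\int w(u)q^{(k)}(x-\tilde hu)du=q^{(k)}(x)+\tfrac12\kappa\tilde h^2q^{(k+2)}(x)+o(\tilde h^2),\\
\var\hat q^{(k)}(x)&\leq\frac{1}{n\tilde h^{2k+1}}\int w^{(k)}(u)^2q(x-\tilde hu)du=O(n^{(2k-6)/7}).
\end{align*}
From here on we omit the argument $x$. We see that $P(\hat q>0)\to1$ and that, with $\hat\lambda=\hat q'/\hat q$,
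\begin{equation}\label{qrates}
\hat q-q=\tfrac12\kappa\tilde h^2q''+o_P(n^{-2/7}),\qquad\hat\lambda-\lambda=O_P(n^{-2/7}).
\end{equation}
Next, the sums $(nh)^{-1}\sum\Delta_iw(U_i)$ and $(nh)^{-1}\sum w(U_i)$ have expectations tending to $pq$ and $q$, and variances $O(1/(nh))$. Since $\hat p\convp p$, we get
$$
M_n=\frac{1}{nh}\sum_{i=1}^n(\Delta_i-\hat p)w(U_i)\convp0.
$$
Put $D_n=(nh^2)^{-1}\sum(\Delta_i-\hat p)w'(U_i)$. By (\ref{leftright}) and (\ref{undo}) we have $qf_{nh}=D_n-\lambda M_n$ and, if $\hat q>0$, also $\hat qf_{nh\tilde h}=D_n-\hat\lambda M_n$. Subtraction gives the exact identity
$$
\hat q\,(f_{nh\tilde h}-f)=q\,(f_{nh}-f)-f\,(\hat q-q)-(\hat\lambda-\lambda)M_n.
$$
Hence, by (\ref{qrates}),
\begin{equation}\label{final}
f_{nh\tilde h}-f=(1+o_P(1))(f_{nh}-f)-\tfrac12\kappa\tilde h^2\,\frac{fq''}{q}+o_P(n^{-2/7}).
\end{equation}
If $h=cn^{-1/7}$ then $nh^7$ is constant, so parts (i) and (ii) of Theorem \ref{main} both apply. They give $n^{2/7}(f_{nh}-f)\convd N(\frac12\kappa c^2b(p),c^{-3}\sigma^2)$, and (\ref{final}) proves (i). If $h=o(n^{-1/7})$ then $\sqrt{nh^3}=o(n^{2/7})$. The last two terms of (\ref{final}) are then negligible, and part (iii) of Theorem \ref{main} proves (ii).\hfill$\Box$

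\begin{thebibliography}{9}

\bibitem{B} Billingsley, P. (1995). {\em Probability and Measure}, third edition. Wiley, New York.

\bibitem{GJ} Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

\bibitem{GJW} Groeneboom, P., Jongbloed, G. and Witte, B.I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. {\em Ann. Statist.} {\bf 38}, 352--387.

\bibitem{H} H\"ardle, W. (1990). {\em Applied Nonparametric Regression}. Cambridge University Press.

\bibitem{E} Van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. {\em Statist. Neerlandica} {\bf 65}, 275--296.

\bibitem{EG} Van Es, B. and Graafland, C.E. (2017). Nonparametric kernel density estimation for univariate current status data. arXiv:1707.00544.

\end{thebibliography}

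\end{document}
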